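# The Asymptotic Generalized Poor-Verdú Bound Is Not Asymptotically Exact for Optimal BSC Codes of Size at Least Three below Capacity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The asymptotic generalized Poor-Verdú bound is the error probability of a decoder that wins every tie. On the binary symmetric channel it is known to have the correct error exponent. We show that this cannot be sharpened to asymptotic equality for the best codes. Fix a crossover probability in $(0,\frac12)$ and a rate $R$ below capacity, and consider sufficiently long codes with at least three codewords and rate at most $R$. For every such code that is optimal, the bound falls short of the error probability by at least a fixed fraction. If the code is suboptimal by a factor $A$, no larger than a small exponential in the blocklength, the relative shortfall is at least a fixed negative power of $2A$. Hence ties have the same exponent as errors for all exponentially optimal codes of these sizes. An example shows that the power law can be improved only in the value of the power.

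## I. Introduction

The Poor-Verdú inequality [1] bounds the error probability of a multihypothesis test from below. Chen and Alajaji [2] generalized it by tilting the posterior distribution, and Chang, Chen, Alajaji and Han [3] found the limit of the bound under infinite tilting. Consider a code of blocklength $n$ with $M$ equiprobable codewords, used on the memoryless binary symmetric channel (BSC) with crossover probability $0<p<\frac12$. The limiting bound is then the probability $b_n$ that some codeword is strictly closer to the output than the transmitted one. Let $a_n$ be the code's minimum error probability. Let $\delta_n$ be the probability of a tie, meaning that the transmitted codeword is one of several nearest codewords. Then $b_n\le a_n\le b_n+\delta_n$.

It was proved in [3] that $a_n$ and $b_n$ have the same exponent at zero rate. The same authors later obtained
$$a_n\le\Big(1+\frac{1-p}{p}\,n\Big)b_n\tag{1}$$
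for every code [4], and a version for non-uniform priors followed in [5].

All of these results bound ties from above. The argument of [3] leaves open whether ties share the exponent of errors or are exponentially rarer, and [5, Remark 1] proposes tightening the bound by restricting attention to good codes. One could hope that $b_n/a_n\to1$ for the best codes, since perfect codes are optimal and have no ties at all. The effect of ties has been studied for random-coding averages [6], [7], but such averages do not determine the behavior of an optimal code. We know of no earlier lower bound on $1-b_n/a_n$ that applies to optimal codes in general.

In this paper we prove such a bound. Let $P^*(n,M)$ be the least error probability among codes of length $n$ and size $M$. For each rate $R$ below capacity there are constants $K$ and $\gamma>0$ such that
$$1-\frac{b_n}{a_n}\ \ge\ \Big(\frac{P^*(n,M)}{2a_n}\Big)^{K}$$
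whenever $n$ is large, $3\le M\le e^{nR}$ and $a_n\le e^{\gamma n}P^*(n,M)$. Thus the factor in (1) cannot be lowered to $1+o(1)$ along any sequence of optimal codes in this range. The proof needs no knowledge of the optimal codes or of the reliability function, and it treats zero and positive rates together.

Only codewords at even distance can tie. Such pairs are plentiful, but an output equidistant from two of them may be closer still to a third codeword, as always happens in a perfect code. Counting even distances therefore gives no lower bound on $\delta_n$. We show instead that, in a reliable code with rare ties, almost every error involves a single competitor at odd distance. We then overwrite a few random coordinates of each codeword with its overall parity. This suppresses errors of that kind, and so produces a much better code of the same length.

Section II collects facts about the gap $a_n-b_n$ and about $P^*(n,M)$. Section III describes a decoding region away from ties. The main theorem, its corollaries and the examples are in Section IV, and Section V concludes.

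## II. The Gap of the Bound and the Optimal Error Probability

Logarithms are natural, $h$ is the binary entropy function, and the capacity is $C=\log2-h(p)$. Put
$$\lambda\triangleq\frac{1-p}{p}>1,\qquad z\triangleq2\sqrt{p(1-p)}<1 .$$
We identify a binary word with its support in $\{1,\dots,n\}$, and write $y+i$ and $y-j$ for insertion and deletion of an element. Hamming distance is denoted by $d$, and words at distance one are *neighbors*. The noise has law $\mu(y)=\mu_p(y)\triangleq p^{|y|}(1-p)^{n-|y|}$.

Let $\mathcal C$ be a code with $M$ distinct codewords. Let $\nu(y)$ be the number of codewords nearest to $y$, and call $y$ a *tie* if $\nu(y)\ge2$. Denote the set of ties by $\mathcal Z_0$, and define a measure on outputs by
$$g(y)\triangleq\frac1M\max_{x\in\mathcal C}\mu(y\oplus x).$$
Then $1-a_n=\sum_yg(y)$, $\ 1-b_n=\sum_y\nu(y)g(y)$ and $\delta_n=\sum_{y\in\mathcal Z_0}\nu(y)g(y)$. Consequently
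$$g(\mathcal Z_0)\le\tfrac12\delta_n\le a_n-b_n\le\delta_n .\tag{2}$$
Let $e_x$ be the probability, given that $x$ is sent, that $x$ is not the unique nearest codeword. By (2),
$$\frac1M\sum_{x\in\mathcal C}e_x=b_n+\delta_n\le2a_n .\tag{3}$$

Write $\pi_\ell$ for the error probability of two codewords at distance $\ell\ge1$. Stirling's formula gives $\pi_\ell=\Theta(z^\ell/\sqrt\ell)$, with constants depending only on $p$.

**Lemma 1.**

(i) $P^*(n,M)$ is nondecreasing in $M$, and $P^*(n,3)=\Omega(z^{2n/3}/\sqrt n)$.

(ii) For each $0<R<C$ there is $E\in(0,\log\frac1p]$ such that, for all large $n$ and all $1\le M'\le M\le e^{nR}$,
$$P^*(n,M)\le P^*(n,M')+\frac{M-M'}{M}\,e^{-2nE}.\tag{4}$$
In particular, $P^*(n,M)\le e^{-2nE}$.

*Proof.* Deleting a codeword with the largest conditional error probability does not increase the average error. The three distances among any three words sum to at most $2n$, so one of them is some $\ell\le2n/3$. The error probability of the three words is at least $\frac23\pi_\ell$. This proves (i).

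For (ii) we add codewords greedily, as in [8]. Choose $q\in(p,\frac12)$ with $R+h(q)<\log2$. For a code $\mathcal D$ of size at most $e^{nR}$, put $\phi(y)=\max_{x\in\mathcal D}\mu(y\oplus x)$ and $\Phi=\sum_y\phi(y)$. The error probability of $\mathcal D$ is $(|\mathcal D|-\Phi)/|\mathcal D|$.

Adding a word $v$ raises $\Phi$ by at least
$$\sum_{y:\,d(y,v)\le qn}\big(\mu(y\oplus v)-\phi(y)\big).$$
The mean of this sum over a uniform $v$ is at least
$$1-\mu\{y:|y|>qn\}-e^{n(R+h(q)-\log2)}\ \ge\ 1-e^{-2nE}$$
for small enough $E$ and large $n$. A word that does at least this well raises $\Phi$, so it is not already in $\mathcal D$. Adding it raises $|\mathcal D|-\Phi$ by at most $e^{-2nE}$. Starting from an optimal code of size $M'$ and repeating $M-M'$ times gives (4). The last claim is the case $M'=1$. ∎

We shall use two standard inequalities. In both, $\mathcal U$ is an *increasing* family of words, that is, one closed under taking supersets.

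- The van den Berg-Kesten inequality [9]: the words that contain two disjoint members of $\mathcal U$ have total probability at most $\mu(\mathcal U)^2$.
- For $t\ge1$, by [10, Thm. 2.38],
$$\mu_{p^t}(\mathcal U)\le\mu_p(\mathcal U)^t .\tag{5}$$

## III. Structure of a Decoding Region away from Ties

Fix $E\in(0,\log\frac1p]$ and define $\alpha\in(0,1]$ by $p^\alpha=e^{-E}$. The set of *good* codewords is
$$\mathcal G\triangleq\{x\in\mathcal C:e_x\le e^{-nE}\}.$$
For distinct codewords $x$ and $c$, the noise flips every coordinate in which they differ with probability $p^{d(x,c)}$. Hence $e_x\ge p^{d(x,c)}$, and
$$d(x,c)\ge\alpha n\qquad\text{for all }x\in\mathcal G,\ c\in\mathcal C\setminus\{x\}.\tag{6}$$
Fix $\xi>0$ such that
$$\xi\le\alpha^2/32,\qquad h(4\xi)+4\xi\log\lambda\le E/4,\tag{7}$$
and assume that $\xi n\ge1$.

We enlarge the set of ties in stages. Let $\mathcal Z_{\ell+1}$ consist of $\mathcal Z_\ell$ and all words with at least $\xi n$ neighbors in $\mathcal Z_\ell$. Each word has $n$ neighbors, and $g$ changes by a factor of at most $\lambda$ between neighbors. Double counting therefore gives $g(\mathcal Z_{\ell+1})\le(1+\lambda/\xi)\,g(\mathcal Z_\ell)$, so that by (2),
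$$g(\mathcal Z_\ell)\le(1+\lambda/\xi)^\ell\,(a_n-b_n).\tag{8}$$
A word outside $\mathcal Z_\ell$ is called *$\ell$-safe*. An $(\ell+1)$-safe word is $\ell$-safe, and fewer than $\xi n$ of its neighbors fail to be $\ell$-safe.

For the rest of this section, fix a good codeword and translate the code so that this codeword is $0$. The *margin* of a codeword $c$ at $y$ is
$$s_c(y)\triangleq d(y,c)-d(y,0)=|c|-2|y\cap c| .$$
Let $\mathcal V$ be the set of words at which every nonzero codeword has positive margin. Its complement is increasing and has probability $e_0$. A codeword is *tight* at $y\in\mathcal V$ if its margin there is $1$, so tight codewords have odd weight. By (6),
$$s_c(y)>0\quad\Longrightarrow\quad|c\setminus y|>\alpha n/2 .\tag{9}$$

The first lemma concerns single bit flips, which are also the basic tool of [4].

**Lemma 2.** Let $y\in\mathcal V$.

(a) Suppose that $i\notin y$ and $y+i$ is not a tie. Then at most one codeword tight at $y$ contains $i$. If none does, then $y+i\in\mathcal V$.

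(b) Let $c$ be tight at $y$, and let $i\in c\setminus y$ and $j\in c\cap y$. If neither $y+i$ nor $y+i-j$ is a tie, then $y+i-j\in\mathcal V$ and $c$ is tight there.

(c) If $y$ is $1$-safe, then fewer than $\xi n$ coordinates outside $y$ lie in two or more tight codewords, and at most $4/\alpha$ codewords are tight at $y$.

*Proof.* At $y+i$, the codewords that were tight and contain $i$ have margin $-1$, and all others have nonnegative margin. Two codewords of the first kind would produce a tie. If there is none, then $0$ is a nearest codeword, and hence the only one. This proves (a).

In (b), part (a) shows that only $c$ has negative margin at $y+i$. Deleting $j$ returns its margin to $1$ and lowers no other margin. So $0$ is again a nearest codeword, and hence the only one.

The first claim of (c) follows from (a). Together with (9), it shows that each tight codeword has more than $\alpha n/2-\xi n\ge\alpha n/4$ coordinates that belong to no other tight codeword. This gives the second claim. ∎

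The next lemma rules out the overlapping tight codewords found in the Hamming and Golay codes. Its counting is in the spirit of Tits' inequality for Steiner systems [11].

**Lemma 3.** If $y\in\mathcal V$ is $3$-safe and $c\ne c'$ are tight at $y$, then $|c\cap c'|<2\xi n$.

*Proof.* Suppose that $|c\cap c'|\ge2\xi n$. By Lemma 2(c), $|c\cap c'\cap y|>\xi n$, so we can choose $j\in c\cap c'\cap y$ such that $y-j$ is $2$-safe. By (9), we can then choose $r\in c'\setminus y$ such that both $y+r$ and
$$v\triangleq y-j+r$$
are $1$-safe. Lemma 2(a) gives $r\notin c$. By Lemma 2(b), $v\in\mathcal V$ and $c'$ is tight at $v$. Note that $s_c(v)=3$.

Let $I$ be the set of $i\in c\setminus y$ such that $y-j+i$ is $1$-safe and none of $y+i$, $\,y+r+i$, $\,v+i$ is a tie. Each of these four conditions excludes fewer than $\xi n$ coordinates. Hence
$$|I|>\alpha n/2-4\xi n\ge3\alpha n/8 .\tag{10}$$

Fix $i\in I$. By Lemma 2(a), $i\notin c'$. If $v+i$ were in $\mathcal V$, then $c$ and $c'$ would both be tight there. Both contain $j$, and $v+i+j=y+r+i$ is not a tie, so this would contradict Lemma 2(a). Thus $v+i\notin\mathcal V$. By Lemma 2(a), some codeword $w_i$ tight at $v$ contains $i$. Since $s_c(v)=3$, we have $w_i\ne c$.

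Now put $y'=y+i-j=v-r+i$. By Lemma 2(b), $y'\in\mathcal V$ and $c$ is tight at $y'$. Also $s_{w_i}(y')\le1+2-2=1$, so $w_i$ is tight at $y'$ too. As $y'$ is $1$-safe and $I\setminus\{i\}\subseteq c\setminus y'$, Lemma 2(c) gives
$$|w_i\cap I|<\xi n+1\le2\xi n .$$

The codewords $w_i$ cover $I$. They are all tight at the $1$-safe word $v$, so at most $4/\alpha$ of them are distinct. Therefore $|I|<8\xi n/\alpha\le\alpha n/4$, which contradicts (10). ∎

Let $k$ be a positive integer. Call $y\in\mathcal V$ *$k$-crowded* if the set
$$\{u\in\mathcal G\setminus\{0\}:s_u(y)\le12k\}$$
contains a codeword of even weight or has at least two members.

**Lemma 4.** If $18k\le\xi n$, then the $k$-crowded words that are $(18k+3)$-safe have total probability at most $e_0\,e^{-nE/2}$.

*Proof.* Let $y_0$ be such a word. We first walk from $y_0$ to a word of $\mathcal V$ at which two codewords are tight. Every step flips one coordinate, chosen from at least $\alpha n/4>\xi n$ candidates. We can therefore arrange that the word reached after $\ell\le18k$ steps is $(18k+3-\ell)$-safe. Let $y$ denote the current word.

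In the first phase, fix a nonzero codeword of margin at most $12k$. While no codeword is tight, insert into $y$ a new element of this codeword, using (9). By Lemma 2(a) the walk stays in $\mathcal V$, and the chosen margin falls by $2$ at each step. Margins in $\mathcal V$ are positive, so within $6k$ steps some codeword $c$ is tight.

No margin has increased so far, and $c$ has odd weight. Since $y_0$ is $k$-crowded, there is $u\in\mathcal G\setminus\{0,c\}$ with $s_u(y)\le12k$.

The second phase lasts while $c$ is the only tight codeword. In that case $d(y,c)<d(y,u)$, so $y$ agrees with $c$ on more than half of the coordinates where $c$ and $u$ differ. These agreements form the union of
$$D_1=u\setminus(c\cup y)\qquad\text{and}\qquad D_2=(c\cap y)\setminus u .$$
As $u$ is good, (6) gives $|D_1|+|D_2|>\alpha n/2$. There are two cases.

- If $|D_1|\ge\alpha n/4$, insert an element of $D_1$ and apply Lemma 2(a).
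- Otherwise $|D_2|>\alpha n/4$, and $|(u\cap c)\setminus y|>\alpha n/4$ by (9). Insert an element of $(u\cap c)\setminus y$, then delete an element of $D_2$, and apply Lemma 2(b).

Either move ends in $\mathcal V$, keeps $c$ tight and lowers $s_u$ by $2$. So this phase ends within $6k$ moves, or $12k$ steps.

We arrive at a $3$-safe word $y_1\in\mathcal V$ with $d(y_0,y_1)\le18k\le\xi n$ and with two tight codewords $c\ne c'$. By Lemma 3, $|c\cap c'|<2\xi n$.

Let $\mathcal U$ be the increasing family of words within distance $4\xi n$ of the complement of $\mathcal V$. Both $y_1\cap c$ and $y_1\cap c'$ are at distance one from that complement. Hence the disjoint sets $y_0\cap c$ and $(y_0\cap c')\setminus c$ both belong to $\mathcal U$. By (7),
$$\mu(\mathcal U)\le e^{nh(4\xi)}\lambda^{4\xi n}e_0\le e^{nE/4}e_0 .$$
The van den Berg-Kesten inequality now bounds the total probability of the words $y_0$ by $e^{nE/2}e_0^2\le e_0\,e^{-nE/2}$. ∎

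Finally we bound the probability of words with a single competitor. For an odd integer $s$ with $|s+1|\le6k$, let $\mathcal Q_s$ be the set of words at which one member of $\mathcal G\setminus\{0\}$ has margin $s$ and all its other members have margin greater than $6k$.

**Lemma 5.** $\ \mu(\mathcal Q_s)\le\lambda^{(s+1)/2}\,e_0$.

*Proof.* Partition the words $y\in\mathcal Q_s$ according to the codeword $c$ of margin $s$ and the set $y\setminus c$. Within one class, the sets $y\cap c$ form a family $\mathcal F$ of $j$-subsets of $c$, where $j=(|c|-s)/2$.

Put $t=(|c|+1)/2$, and let $\mathcal F'$ consist of the $t$-subsets of $c$ that contain, or are contained in, a member of $\mathcal F$. The inclusion graph between the two levels is biregular, so
$$|\mathcal F'|\ge|\mathcal F|\binom{|c|}{t}\Big/\binom{|c|}{j}\ge|\mathcal F| .$$
Join each member of $\mathcal F'$ to the common set $y\setminus c$. Since $t-j=(s+1)/2$, the original class has at most $\lambda^{(s+1)/2}$ times the probability of these new words.

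Each new word is at distance $|s+1|/2\le3k$ from a word of the class. At a new word, therefore, $c$ has margin $-1$ and every other member of $\mathcal G\setminus\{0\}$ has positive margin. It follows that the new words lie outside $\mathcal V$, and that different classes produce disjoint sets of new words. Summing over the classes completes the proof. ∎

## IV. A Lower Bound on the Gap for the BSC at Rates below Capacity

**Theorem 1.** Fix $0<p<\frac12$ and $0<R<C$. There are constants $K\ge1$, $\gamma>0$ and $n_0$, depending only on $p$ and $R$, with the following property. Every code of length $n\ge n_0$ and size $3\le M\le e^{nR}$ for which $a_n\le e^{\gamma n}P^*(n,M)$ satisfies
$$\frac{\delta_n}{a_n}\ \ge\ 1-\frac{b_n}{a_n}\ \ge\ \Big(\frac{P^*(n,M)}{2a_n}\Big)^{K}.\tag{11}$$

The idea of the proof is easiest to see for two codewords at odd distance. Their parities differ, so overwriting a coordinate with the parity never decreases their distance. It increases the distance whenever they previously agreed in that coordinate. Unless the two words are almost complementary, overwriting $L$ random coordinates thus reduces their error probability exponentially in $L$.

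Section III lets us apply this to a whole code without a union bound over competitors. The price is a term of order $e^{O(L)}(a_n-b_n)$. The new code cannot beat the optimum, and a suitable choice of $L$ then gives (11).

*Proof of Theorem 1.* The first inequality is part of (2). For the second, put $\rho\triangleq P^*(n,M)/a_n\in[e^{-\gamma n},1]$. Throughout, $n$ is large in terms of $p$ and $R$.

**1) Constants.** Take $E$ from Lemma 1, and take $\alpha$ and $\xi$ as in Section III. Choose $\beta\in(0,\frac12)$ and an integer $\kappa$ such that
$$h(\beta)+(1-\beta)\log z\le\tfrac34\log z,\qquad \kappa\ge\max\Big\{\frac1\alpha,\ 1+\log\Big(1+\frac{2\lambda}\alpha\Big)\Big\}.$$
Put $\tau\triangleq1-\beta(1-z)/2<1$.

Let $L$ be an integer with $1\le L\le\eta n$, and set $k=\kappa L$. Here $\eta>0$ is a constant so small that all such $L$ satisfy
$$18k\le\xi n,\qquad k+L\le\frac{nE}2,\qquad \frac{2L}n\le\frac{\beta(1-z)}2,\qquad \lambda^Lz^{3n/4}\le e^{-L}P^*(n,3).\tag{12}$$
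The last condition can be met by Lemma 1(i). The first implies $L<\alpha n$.

**2) Passing to the good codewords.** We require $\gamma\le E/2$, so that $a_n\le e^{-3nE/2}$ by Lemma 1(ii). Let $M'=|\mathcal G|$. By (3) and Markov's inequality,
$$\frac{M-M'}{M}\le2a_ne^{nE}\le\frac12 .$$
Substituting the first of these bounds into (4) gives
$$P^*(n,M)\le P^*(n,M')+2e^{-L}a_n .\tag{13}$$

**3) The modified code.** Let $S$ be a uniformly random set of $L$ coordinates. In each $x\in\mathcal G$, overwrite every coordinate in $S$ with $|x|\bmod2$. By (6), the resulting $M'$ words are distinct.

Fix a transmitted $x\in\mathcal G$. Translate the original code by $x$, and the modified code by the image of $x$. A word $c\in\mathcal G$ then has image $c\cup S$ if $|c|$ is odd, and $c\setminus S$ if $|c|$ is even.

Let $Y$ and $W$ have law $\mu$, with $Y,W,S$ independent. For the modified code, take the channel noise to be $Y$ outside $S$ and $W$ on $S$. The margin of the image of $c$ is then
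$$\tilde s_c=s_c(Y)-\sum_{i\in S\cap c}(1-2Y_i)+\mathbf 1\{|c|\text{ odd}\}\sum_{i\in S}(1-2W_i).\tag{14}$$
A decoding error implies the event
$$F\triangleq\{\tilde s_c\le0\text{ for some }c\in\mathcal G\setminus\{0\}\}.$$

Let $\mathcal A_m$ be the set of words at which some $c\in\mathcal G\setminus\{0\}$ has margin at most $2m$. Since $|\tilde s_c-s_c(Y)|\le2L$, the event $F$ implies $Y\in\mathcal A_L$.

Clearly $\mu(\mathcal A_0)\le e_0$. For $m\ge1$, (9) shows that each word of $\mathcal A_m\setminus\mathcal A_{m-1}$ has more than $\alpha n/2$ neighbors in $\mathcal A_{m-1}$. Double counting, as for (8), gives
$$\mu(\mathcal A_L)\le(1+2\lambda/\alpha)^L\,e_0 .\tag{15}$$

**4) Four exceptional events.** Obtain $Y'$ from $Y$ by deleting each element with probability $k/n$, independently of everything else. Then $Y'$ has law $\mu_{p'}$ with $p'=p(1-k/n)$, and
$$\frac{\mu_{p'}(y)}{\mu(y)}\le\Big(\frac{1-p'}{1-p}\Big)^n\le e^k\qquad\text{for all }y.\tag{16}$$

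Let $B_1$ be the event that $Y'\notin\mathcal V$. Apply (5) with $t=1+\log_p(1-k/n)$. Since $e_0\le p^{\alpha n}$,
$$\Pr(B_1)\le e_0\,(1-k/n)^{\alpha n}\le e^{-L}e_0 .$$

Let $B_2$ be the event that $Y\in\mathcal A_L$ and $|Y\setminus Y'|>3k$. Given $Y$, the Chernoff bound shows that the second condition has probability at most $e^{(e-1)k-3k}\le e^{-k}$. By (15) and the choice of $\kappa$,
$$\Pr(B_2)\le e^{-L}e_0 .$$

Let $B_3$ be the event that $Y'$ lies in $\mathcal V$ and is $k$-crowded. By (16), Lemma 4 and (12),
$$\Pr(B_3)\le e^k\mu(\mathcal V\cap\mathcal Z_{18k+3})+e^{-L}e_0 .$$

Let $B_4$ be the event that $s_c(Y)\le2L$ for some codeword with $|c|>(1-\beta)n$. There are at most $e^{nh(\beta)}$ such words, and $\mathbb E\,\lambda^{-s_c(Y)/2}=z^{|c|}$. Hence
$$\Pr(B_4)\le e^{nh(\beta)}\lambda^Lz^{(1-\beta)n}\le\lambda^Lz^{3n/4}\le e^{-L}a_n .$$
The last step uses (12) and $a_n\ge P^*(n,3)$. This is where $M\ge3$ is needed.

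**5) The gain from the parity coordinates.** Suppose that $F$ occurs and none of $B_1,\dots,B_4$ does. Some $c\in\mathcal G\setminus\{0\}$ has $s\triangleq s_c(Y)\le2L\le2k$, and $|c|\le(1-\beta)n$. Every codeword $u$ satisfies
$$s_u(Y)\le s_u(Y')\le s_u(Y)+6k .$$
In particular $s_c(Y')\le8k$. Since $Y'$ lies in $\mathcal V$ and is not $k$-crowded, $c$ has odd weight and $s>-6k$. For the same reason, every other member of $\mathcal G\setminus\{0\}$ has margin greater than $6k$ at $Y$.

Thus $Y\in\mathcal Q_s$ for one of at most $4k$ odd values $s\in(-6k,2L]$. Moreover, as $6k\ge2L$, the event $F$ can occur only through $\tilde s_c\le0$.

Now condition only on $Y=y$, where $y\in\mathcal Q_s$, $s\le2L$, and the codeword $c$ of margin $s$ has weight at most $(1-\beta)n$. Define
$$t_i=\begin{cases}\lambda^{1/2},&i\in c\setminus y,\\ \lambda^{-1/2},&i\in c\cap y,\\ 1,&i\notin c,\end{cases}\qquad\qquad \bar t=\frac1n\sum_{i=1}^nt_i .$$
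Since $\mathbb E\,\lambda^{-(1-2W_i)/2}=z$, equation (14) gives
$$\Pr(\tilde s_c\le0\mid Y=y)\le\mathbb E\big[\lambda^{-\tilde s_c/2}\mid Y=y\big]=\lambda^{-s/2}z^L\,\mathbb E\prod_{i\in S}t_i\le\lambda^{-s/2}(z\bar t\,)^L .$$
The last step is Maclaurin's inequality for elementary symmetric means.

We have $|c\setminus y|=(|c|+s)/2$ and $|c\cap y|=(|c|-s)/2$. Also $z\lambda^{1/2}=2(1-p)$ and $z\lambda^{-1/2}=2p$. Therefore, by (12),
$$z\bar t=\frac{|c|}n+z\Big(1-\frac{|c|}n\Big)+(1-2p)\frac sn\ \le\ 1-\beta(1-z)+\frac{2L}n\ \le\ \tau .$$
Summing over $y$ with Lemma 5, and then over $s$, we obtain
$$\Pr\big(F\setminus(B_1\cup B_2\cup B_3\cup B_4)\big)\le4k\sqrt\lambda\,\tau^Le_0 .$$
Together with step 4, this yields
$$\Pr(F)\le\big(3e^{-L}+4k\sqrt\lambda\,\tau^L\big)e_0+e^{-L}a_n+e^k\mu(\mathcal V\cap\mathcal Z_{18k+3}).\tag{17}$$

**6) Averaging and choosing $L$.** Undo the translation and average (17) over $x\in\mathcal G$. For every $S$ the modified code has length $n$ and size $M'$, so the average of the left side is at least $P^*(n,M')$.

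Since $M'\ge M/2$, the average of $e_x$ over $\mathcal G$ is at most $4a_n$ by (3). The regions where different codewords are uniquely nearest are disjoint, and $\mu(y\oplus x)=Mg(y)$ on the region of $x$. So the last term of (17) averages to at most $2e^kg(\mathcal Z_{18k+3})$.

Using (8) and (13), and dividing by $a_n$, we get
$$\rho\le15e^{-L}+16\kappa\sqrt\lambda\,L\tau^L+2e^{\kappa L}\Big(1+\frac\lambda\xi\Big)^{18\kappa L+3}\Big(1-\frac{b_n}{a_n}\Big).$$
Hence there are constants $K_1,K_2\ge1$ and $\sigma>0$, depending only on $p$ and $R$, such that
$$\rho\le K_1e^{-\sigma L}+e^{K_2L}\Big(1-\frac{b_n}{a_n}\Big)\qquad\text{for all integers }1\le L\le\eta n.\tag{18}$$

Set $\gamma=\min\{E/2,\ \sigma\eta/2\}$ and $L=\lceil\sigma^{-1}\log(2K_1/\rho)\rceil$. Since $\rho\ge e^{-\gamma n}$, we have $L\le\eta n$ for large $n$. Then (18) gives
$$1-\frac{b_n}{a_n}\ge\frac\rho2\,e^{-K_2L}.$$
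Finally $\log(2/\rho)\ge\log2$, so $L$ is at most a constant multiple of $\log(2/\rho)$. This proves (11). ∎

Taking $a_n=P^*(n,M)$ gives the result for optimal codes.

**Corollary 1.** Let $p,R,K,n_0$ be as in Theorem 1. Every optimal code of length $n\ge n_0$ and size $3\le M\le e^{nR}$ satisfies
$$b_n\le(1-2^{-K})\,a_n\qquad\text{and}\qquad\delta_n\ge2^{-K}a_n .$$
In particular, the converse bound obtained by minimizing $b_n$ over all codes of this length and size is at most $(1-2^{-K})P^*(n,M)$.

The theorem also decides, for exponentially optimal codes, between the two possibilities left open in [3].

**Corollary 2.** Consider a sequence of codes with sizes $M_n\ge3$, with $\limsup_n\frac1n\log M_n<C$, and with $a_n=e^{o(n)}P^*(n,M_n)$. Then $a_n$, $b_n$, $\delta_n$ and $a_n-b_n$ are all within a factor $e^{o(n)}$ of one another.

*Proof.* Theorem 1 and (2) give $e^{-o(n)}a_n\le a_n-b_n\le\delta_n\le2a_n$. The claim for $b_n$ follows from (1). ∎

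The following remarks show that the form of (11) is forced.

**Remark 1 (a power law is necessary).** Let $n=3m$, and let $\ell\le m/2$ be odd. Split the coordinates into three blocks of sizes $m-2\ell$, $m+\ell$ and $m+\ell$, and take the blocks as codewords. Two of the distances equal the odd number $2m-\ell$, and the third is $2m+2\ell$. Only the third pair can tie, so
$$a_n=\Theta\big(z^{2m-\ell}/\sqrt n\big),\qquad\delta_n=O\big(z^{2m+2\ell}/\sqrt n\big).$$
Lemma 1(i) and the code with three equal blocks give $P^*(n,3)=\Theta(z^{2m}/\sqrt n)$. Thus $\rho=P^*(n,3)/a_n=\Theta(z^\ell)$ and $1-b_n/a_n=O(\rho^3)$. Letting $\ell\to\infty$ with $\ell=o(n)$ shows that (11) fails for every $K<3$.

**Remark 2 (the optimal exponent alone does not force a constant gap).** The codes of Remark 1 show this at zero rate. It is also true at each rate $R$ between the critical rate and capacity, where the optimal exponent is the random-coding exponent $E_r(R)$ [12].

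Fix a word $v$ of odd weight $\ell$. Draw an $r\times n$ parity-check matrix $H$ uniformly subject to $Hv=0$, where $R_n\triangleq(1-r/n)\log2\to R$. Each word other than $0$ and $v$ is a codeword with probability $2^{-r}$. Consider the probability, when $0$ is sent, that a codeword other than $0$ and $v$ is at least as close to the output as $0$ is. The random-coding argument [12] bounds its mean by $e^{-nE_r(R_n)}$. Since $H$ has full rank with probability tending to one, some full-rank $H$ makes this probability at most $\epsilon_n\triangleq2e^{-nE_r(R_n)}$.

The word $v$ cannot tie with $0$. By linearity,
$$\delta_n\le\epsilon_n\qquad\text{and}\qquad\pi_\ell\le a_n\le\pi_\ell+\epsilon_n .$$
Because $E_r(R)\le\log\frac2{1+z}<\log\frac1z$, we can choose an odd $\ell\le n$ with $\pi_\ell=\Theta(n\epsilon_n)$. The resulting codes achieve the reliability function, and yet $1-b_n/a_n=O(1/n)$.

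**Remark 3 (two necessary hypotheses).** The repetition code of odd length is optimal for $M=2$ and has no ties, so the condition $M\ge3$ is needed. The direct product of two such codes has $M=4$ and no ties either. Hence the condition $a_n\le e^{\gamma n}P^*(n,M)$ cannot be dropped.

## V. Conclusion

For long optimal BSC codes with at least three codewords and rate bounded away from capacity from below, ties account for at least a fixed fraction of the error probability. The exponential tightness established in [3] and [4] therefore cannot be improved to asymptotic equality for these codes. For any long code of such a size, a small relative gap is possible only if the code is suboptimal by a correspondingly large factor.

We did not optimize $K$, and the fraction $2^{-K}$ given by the proof is very small. The smallest limiting value of $1-b_n/a_n$ for optimal codes at a given rate remains to be determined. It would also be interesting to extend the result to other channels with lattice-valued log-likelihood ratios, where a substitute for the parity of a codeword is needed.
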